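# Four Convex Pieces or $N$: An Undecidable Gap for Disjunctive Constraint Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The theory of disjunctive programs starts from a representation of the constraint set as a union of convex sets. We prove that, for every $N\ge5$ and in a dimension of order $N^6$, no algorithm can tell whether the union of $N$ given compact convex semialgebraic sets requires $N$ convex pieces or at most four. Hence, when the dimension is part of the input, neither the least number of pieces nor the least number of integer variables in an exact mixed-integer convex formulation can be approximated within any function of the optimum. For closed semialgebraic sets in arbitrary dimension, the existence of a representation with $k$ convex pieces is decidable exactly when $k\le2$.

**Keywords** Disjunctive programming · Union of convex sets · Mixed-integer convex representability · Undecidability

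## 1 Introduction

This paper is about the constraint of the disjunctive program

$$\begin{aligned}\min\quad & f(x),\\ \text{s.t.}\quad & \min_{1\le j\le N} g_j(x)\le0,\end{aligned}$$

where the $g_j$ are convex functions on $\mathbb R^n$. The feasible set $C$ is a union of $N$ convex sets, so the program splits into $N$ programs with convex constraints. However, $N$ belongs to the description and not to the set. The same $C$ may be the union of far fewer convex sets, which need not resemble the given ones. The least possible number is the convexity number $\gamma(C)$.

Aussel and Ye [2] gave conditions for a quasiconvex function to have a local minimizer on a locally finite union of closed convex sets, and applied them to disjunctive and bilevel programs. They take the pieces as given. One of their hypotheses counts the pieces used near each point, and they note that it depends on the choices made [2, Remark 2.1]. This raises the question of how to find an economical representation. The question also arises in integer programming. Completing a result of Lubin, Vielma and Zadik [10], Xu, Wei and Yu [17] showed that a compact set has a mixed-integer convex formulation if and only if it is a finite union of compact convex sets.

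Earlier results suggest that the task is hard but feasible. Convexity of a semialgebraic set is decidable by Tarski's algorithm. For polygons, O'Rourke [14] showed that $\gamma$ is computable, Abrahamsen [1] proved that the decision problem is $\exists\mathbb R$-complete, and Eidenbenz and Widmayer [7] gave a polynomial-time approximation within a logarithmic factor. For the related problem of coloring algebraic hypergraphs, Schmerl [16] proved decidability for every infinite number of colors.

We show that, in high dimension, not even the crudest approximation is possible. For each $N\ge5$, in a dimension of order $N^6$, it is undecidable whether the union $C$ of $N$ given compact convex semialgebraic sets satisfies
$$\gamma(C)=N\qquad\text{or}\qquad\gamma(C)\le4,$$
even if one of the two is known to hold. Every terminating simplification procedure therefore fails to remove a single term from some $N$-term disjunction that can be written with four. We also show that $\gamma(C)\le2$ is decidable for closed semialgebraic sets, whereas $\gamma(C)\le3$ is undecidable for compact ones in $\mathbb R^{209}$. All the results concern exact representations.

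Three known ideas enter the proof. Kojman, Perles and Shelah [9] and Cibulka et al. [5] encoded graphs and hypergraphs by removing parts of the faces of a neighborly convex set. Burr [4] encoded computations in colorings of infinite graphs. Dinur, Regev and Smyth [6] used the Borsuk–Ulam theorem to create a gap in the coloring of finite 3-uniform hypergraphs.

Two further difficulties arise here. First, the whole of a set with a continuum of holes must be covered by four convex sets. Second, the pieces of a closed set may be taken closed, so they overlap, and the Borsuk–Ulam theorem then tends to exclude a small cover whatever the computation does. We avoid this by attaching a clock to each configuration of a machine and letting the overlaps drift in one direction as the clock advances.

Section 2 collects the tools and associates a compact set with a hypergraph. The main result is proved in Sect. 3. In Sect. 4, it is applied to disjunctive, mixed-integer and bilevel programs.

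## 2 Preliminaries and Definitions

We write $|\cdot|$ for the maximum norm, and $\operatorname{cl}$ and $\operatorname{conv}$ for the closure and the convex hull. A set or function is called *semialgebraic* if it is defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients. To give or to compute such an object means to give or to compute a formula. First-order sentences are decidable, and closures, convex hulls and connected components of semialgebraic sets can be computed [3].

**Definition 2.1** The *convexity number* $\gamma(C)$ of $C\subseteq\mathbb R^n$ is the least number of convex sets whose union is $C$.

No regularity is required of the pieces. If $C$ is closed, they can be replaced by their closures. Unions of two convex sets have a rigid structure (compare [12]), which gives the following algorithm.

**Proposition 2.1** *It is decidable whether a closed semialgebraic set $C$ satisfies $\gamma(C)\le2$.*

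*Proof* The kernel $L=\{x\in C:[x,y]\subseteq C\text{ for all }y\in C\}$ is convex and semialgebraic. Suppose that $C=A\cup B$, with $A$ and $B$ closed and convex. Then $A\cap B\subseteq L$. Hence $A\setminus L$ and $B\setminus L$ partition $C\setminus L$ into relatively closed sets, and each is a union of components of $C\setminus L$. Moreover, $\operatorname{conv}(A\cup L)$ and $\operatorname{conv}(B\cup L)$ lie in $C$, by the definition of $L$.

Thus $\gamma(C)\le2$ if and only if the finitely many components of $C\setminus L$ can be divided into two groups, with unions $U$ and $U'$, such that $\operatorname{conv}(U\cup L)$ and $\operatorname{conv}(U'\cup L)$ lie in $C$. Each division can be tested. □

By a *machine* we mean a deterministic machine with two integer counters and states $1,\dots,Q$. It starts in state 1 with both counters zero. Two other states are final, one accepting and one rejecting. In a nonfinal state, the machine tests whether a specified counter is positive. According to the outcome, it adds a specified integer vector to the counters and enters a specified state.

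We use three classical facts.

- **(F1)** No algorithm terminates on every machine, answers "yes" on all machines that accept, and answers "no" on all machines that reject [13, 15].
- **(F2)** For every finite coloring of $\mathbb N^k$, there are three-element sets $Z_1,\dots,Z_k\subset\mathbb N$ whose product is monochromatic [8].
- **(F3)** If the boundary of a cube centered at $0\in\mathbb R^m$ is covered by $m$ closed sets, then one of them contains two opposite points of this boundary [11].

**Definition 2.2** Let $r\in\{2,3\}$. An *$r$-system* $(V,\rho,E)$ consists of a nonempty set $V\subseteq\mathbb R^d$, a metric $\rho$ on $V$ that is continuous for the usual topology, and a set $E\subseteq V^r$ of *edges*. All three are semialgebraic, and
$$\rho(e_a,e_b)\ge10\quad\text{for all }e=(e_1,\dots,e_r)\in E\text{ and }a\ne b.$$

Fix an $r$-system. The map $\beta(v)=v/(1+|v|)$ is a homeomorphism of $\mathbb R^d$ onto the open unit cube. Let $\varphi(v)\in\mathbb R^n$ list the values at $\beta(v)$ of all nonconstant monomials of degree at most $2r$, so that $n=\binom{d+2r}{2r}-1$. Put
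$$K=\operatorname{conv}\varphi(V)\subseteq[-1,1]^n,\qquad \operatorname{bar}(e)=\frac1r\sum_{a=1}^r\varphi(e_a).$$
For $e\in E$ and $1\le j\le r$, define on $V$ the function
$$h_{e,j}(v)=\begin{cases}3,&\text{if }\rho(v,e_j)<1/2,\\ -1,&\text{if }\rho(v,e_a)<1/2\text{ for some }a\ne j,\\ -13,&\text{otherwise},\end{cases}$$
and set
$$H_{e,j}=\{p\in\mathbb R^n:\ \ell(p)>0\text{ for some affine }\ell\text{ with }\ell\circ\varphi\le h_{e,j}\text{ on }V\}.$$
If $p\in H_{e,j}$, we say that the pair $(e,j)$, the edge $e$ and the vertex $e_j$ are *active* at $p$. Each $H_{e,j}$ is a union of open half-spaces. Hence, for any family $\mathcal F$ of pairs,

$$\{p\in K:\text{ no pair of }\mathcal F\text{ is active at }p\}\quad\text{is convex.}\tag{1}$$

**Lemma 2.1**

(i) *For every $e\in E$ and every $j$, we have $\operatorname{bar}(e)\in H_{e,j}$.*

(ii) *If an edge $e$ and a vertex $u$ are active at $p\in K$, then $\rho(u,e_a)<1$ for some $a$.*

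*Proof* (i) By interpolation, there is a polynomial $P$ of degree at most $r-1$ equal to $11/4$ at $\beta(e_j)$ and to $-5/4$ at the other points $\beta(e_a)$. By continuity of $\beta^{-1}$ and $\rho$, there is $\eta>0$ such that $P(\beta(v))\le h_{e,j}(v)$ whenever $v\in V$ and $\beta(v)$ is within $\eta$ of some $\beta(e_a)$. Since $P$ is bounded on $\beta(V)$, for large $\lambda$ we have
$$P(\beta(v))-\lambda\prod_{a=1}^r\|\beta(v)-\beta(e_a)\|_2^2\le h_{e,j}(v)\quad\text{for all }v\in V.$$
The left-hand side equals $\ell(\varphi(v))$ for an affine $\ell$, and $r\,\ell(\operatorname{bar}(e))=11/4-5(r-1)/4>0$.

(ii) Write $p=\int\varphi\,d\mu$, where $\mu$ is a finitely supported probability measure on $V$. Let $(e,j)$ be active. Let $\alpha$ be the mass of the open $\rho$-ball of radius $1/2$ about $e_j$, and let $\alpha'$ be the mass outside all $r$ such balls about the vertices of $e$. Then
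$$0<\int h_{e,j}\,d\mu=4\alpha-1-12\alpha',$$
so $\alpha>1/4>\alpha'$. The same computation shows that the ball of radius $1/2$ about $u$ has mass greater than $1/4$. It must therefore meet the ball about some $e_a$. □

By (ii), two vertices active at $p\in K$ are at distance less than 2 or greater than 8. The active vertices thus fall into at most $r$ *clusters*. Let $\nu(p)$ be the number of clusters.

**Definition 2.3** The set *associated* with the system is $C=\operatorname{cl}C^0$, where
$$C^0=\{p\in K:\nu(p)<r\}.$$

**Proposition 2.2** *The set $C$ is compact and semialgebraic, and it can be computed from the system. It contains $\varphi(V)$, and it contains no point $\operatorname{bar}(e)$ with $e\in E$.*

*Proof* The set $K$ is bounded and all the definitions are first-order. A vertex active at $\varphi(v)$ is within $1/2$ of $v$, so $\nu(\varphi(v))\le1$. The open set $\bigcap_jH_{e,j}$ contains $\operatorname{bar}(e)$, and $\nu=r$ on its intersection with $K$. It therefore misses $C^0$, and hence $C$. □

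## 3 Main Undecidability Result

**Theorem 3.1** *Let $N\ge5$ and $n=\binom{5N+4}{6}-1$. From any machine $M$, one can compute nonempty compact convex semialgebraic sets $C_1,\dots,C_N\subseteq[-1,1]^n$ whose union $C$ has the following properties.*

(i) *If $M$ accepts, then $\gamma(C)=N$. Moreover, every coloring of $C$ with $N-1$ colors has three points of the same color whose barycenter is not in $C$.*

(ii) *If $M$ does not accept, then $C$ is the union of at most four compact convex sets.*

(iii) *If $M$ rejects, these sets can be chosen semialgebraic.*

*In particular, no algorithm distinguishes $\gamma(C)=N$ from $\gamma(C)\le4$ for unions of $N$ compact convex semialgebraic subsets of $\mathbb R^n$.*

The case of three pieces, which lies between this theorem and Proposition 2.1, is settled by the same method.

**Theorem 3.2** *From any machine $M$, one can compute four compact convex semialgebraic subsets of $\mathbb R^{209}$ whose union $C$ satisfies $\gamma(C)\le3$ if and only if $M$ does not accept.*

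**Remark 3.1**

(a) It follows that, for closed semialgebraic sets in arbitrary dimension, the property $\gamma(C)\le k$ is decidable if and only if $k\le2$.

(b) Among the inputs that admit four convex semialgebraic pieces, the length of the shortest description of such pieces has no computable bound. Otherwise, testing all descriptions up to the bound would contradict (F1).

(c) The dimension in Theorem 3.1 grows with $N$, and we do not obtain an unbounded gap in a fixed dimension. We also leave open whether four can be replaced by three in that theorem, and whether $\gamma(C)<\infty$ is decidable for compact semialgebraic $C$.

Proposition 2.2 turns lower bounds for colorings into lower bounds for $\gamma$. The next two propositions go in the opposite direction. In both, it is enough to write $C^0$ as a finite union of sets of the form (1) and to take closures.

**Proposition 3.1** *Let $C$ be associated with a 2-system. Suppose that $V=W_1\cup\dots\cup W_k$ and that no edge has both vertices at distance less than 3 from the same $W_i$. Then $C$ is the union of $k$ compact convex sets. If the $W_i$ are semialgebraic, then so are these sets, and they can be computed.*

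*Proof* Let $A_i$ consist of the points of $K$ at which every active vertex is at distance at most 2 from $W_i$. It has the form (1). If $\nu(p)\le1$, then $p$ belongs to some $A_i$. If $\nu(p)=2$, each vertex of an active edge is at distance less than 1 from an active vertex, so $p$ belongs to no $A_i$. Thus $C^0=\bigcup_iA_i$. □

**Example 3.1** The pieces cannot always be chosen semialgebraic, even if their number is allowed to increase. Take $V=\mathbb R$, $\rho(x,y)=20|x-y|$ and the edges $(x,x+1)$. Since $2/3+6/20<1$, Proposition 3.1 applies to the three sets $W_i=[2i/3,(2i+2)/3]+2\mathbb Z$. The associated compact semialgebraic set $C\subset\mathbb R^4$ is therefore a union of three convex sets.

Suppose that $C$ were a finite union of convex sets definable in an o-minimal expansion of the real field. Their preimages under $\varphi$ would be finite unions of points and intervals, so one of them would contain a half-line. The corresponding piece would contain the midpoint of an edge, contrary to Proposition 2.2.

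For 3-systems, we assume that two vertices of an edge determine their positions in it:

> **(P)** If $e,e'\in E$, $a\ne b$, $\rho(e_a,e'_{a'})<2$ and $\rho(e_b,e'_{b'})<2$, then $a'=a$ and $b'=b$.

**Proposition 3.2** *Let $C$ be associated with a 3-system satisfying* (P).

(i) *Let $N\ge3$ and let $\kappa:V\to\{1,\dots,N\}$ be semialgebraic and onto. Suppose that $\kappa(u)=\kappa(v)$ whenever $\rho(u,v)<2$, and that $\kappa(e_1)=\kappa(e_3)\ne\kappa(e_2)$ for every edge $e$. Then one can compute $N$ nonempty compact convex semialgebraic sets with union $C$.*

(ii) *Let $\psi:V\to\mathbb R$ be 1-Lipschitz for $\rho$. Suppose that every edge has a vertex where $\psi\ge10$ and a vertex where $\psi\le-10$. Then $C$ is the union of at most four compact convex sets, which are semialgebraic if $\psi$ is.*

*Proof* Let $p\in K$ with $\nu(p)\ge2$. We first show that

$$\rho(e'_j,e_j)<1\quad\text{for every active pair }(e',j)\text{ and every active edge }e.\tag{2}$$

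Choose an active vertex $w$ outside the cluster of $e'_j$. By Lemma 2.1, there are $a,b,b'$ with $\rho(e'_j,e_a)<1$, $\rho(w,e_b)<1$ and $\rho(w,e'_{b'})<1$. Since $\rho(e'_j,w)>8$, we have $a\ne b$. Condition (P) gives $a=j$, which proves (2).

Let $J(p)$ be the set of positions $j$ that occur in active pairs. By (2), the clusters correspond bijectively to the elements of $J(p)$, and

$$\rho(e_a,e'_a)<2\quad\text{for all }a\in J(p)\text{ and all active edges }e,e'.\tag{3}$$

(i) For $1\le i\le N$, put
$$j_i(e)=\begin{cases}2,&\text{if }\kappa(e_1)=i,\\3,&\text{if }\kappa(e_2)=i,\\1,&\text{otherwise}.\end{cases}$$
The vertex of $e$ in position $j_i(e)$ never has color $i$. Let $A_i$ be the set (1) for the family $\{(e,j_i(e)):e\in E\}$. We check that $C^0=\bigcup_iA_i$.

If $\nu(p)=3$, then (3) shows that $j_i$ takes a single value $j$ on the active edges. Since $j\in J(p)$, we have $p\notin A_i$.

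If $\nu(p)\le1$, all active vertices have a common color $i$, and $p\in A_i$. In particular, $\varphi(v)\in A_{\kappa(v)}$, so no $A_i$ is empty.

If $\nu(p)=2$, let $j$ be the position missing from $J(p)$. It suffices to find $i$ with $j_i(e)=j$ for all active edges $e$. If $j=2$, then $\kappa(e_1)$ is the same for all active edges by (3), and we take this color. If $j\ne2$, then both $\kappa(e_1)=\kappa(e_3)$ and $\kappa(e_2)$ are the same for all active edges. We take $i=\kappa(e_2)$ if $j=3$, and any third color if $j=1$.

(ii) Read positions modulo 3. For $\sigma=\pm1$, define
$$\begin{aligned}A_\sigma&=\{p\in K:\ \sigma\psi(u)\ge-5\text{ for every active vertex }u\},\\ B_\sigma&=\{p\in K:\ \sigma\psi(e_{j+1})<-2\text{ or }\sigma\psi(e_{j-1})>2\text{ for every active pair }(e,j)\}.\end{aligned}$$
These four sets have the form (1). We check that their union is $C^0$.

Let $\nu(p)=3$, fix $\sigma$, and take an active edge $e$. Every vertex of $e$ is within 1 of an active vertex, so $p\notin A_\sigma$. As $\sigma\psi$ takes both signs on $e$, there is $j$ with
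$$\sigma\psi(e_{j+1})\ge0\ge\sigma\psi(e_{j+2})=\sigma\psi(e_{j-1}).$$
Some pair $(e',j)$ is active. By (3), $\sigma\psi(e'_{j+1})>-2$ and $\sigma\psi(e'_{j-1})<2$. Hence $p\notin B_\sigma$.

Now let $\nu(p)\le2$ and $p\notin A_1\cup A_{-1}$. There are active vertices $u,w$ with $\psi(u)>5$ and $\psi(w)<-5$. They lie in different clusters, so $J(p)=\{a,b\}$, where $a$ corresponds to $u$ and $b$ to $w$. By (2), every active edge satisfies $\psi(e_a)>4$ and $\psi(e_b)<-4$. It follows that $p\in B_1$ if $b=a+1$, and that $p\in B_{-1}$ if $b=a-1$. □

We next encode a machine $M$ with $Q$ states. A configuration is a point $(q,y_1,y_2,l)\in\mathbb R^4$, which records the state, the counters and the elapsed time. Put
$$x_0=(1,0,0,0),\qquad s=(Q+1,0,0,0),$$
$$X_+=(\{1,\dots,Q\}\times\mathbb R^3)\cup\{s\},\qquad X=X_+\cup(-X_+).$$
The step map $F$ is defined at the points of $X_+\setminus\{s\}$ with nonfinal state and $l>-1/2$. It executes one instruction, reading "positive" as "greater than $1/2$", and adds 1 to $l$.

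Let $\sim$ be the smallest reflexive and symmetric relation on $X$ that is invariant under $x\mapsto-x$ and satisfies
$$s\sim x_0,\qquad x\sim F(x),\qquad x\sim-x\ \text{ if the state of }x\text{ is accepting}.$$
Note that $s\not\sim-s$, and that $s$ is at distance at least 1 from the rest of $X$.

We add a clock by setting $\Omega=X\times[8,\infty)$. For $\omega=(x,\tau)$, write $\bar\omega=(-x,\tau)$. Define $(x,\tau)\prec(x',\tau')$ to mean that $x\sim x'$ and
$$\tau'\ge2\tau\ \text{ if }x\in X_+,\qquad \tau'\le\tau/2\ \text{ if }x\in-X_+.$$
This relation need not be transitive. Finally, equip $\Omega$ with the metric $\delta(\omega,\omega')=|\Psi(\omega)-\Psi(\omega')|$, where
$$\Psi(x,\tau)=(x,\tau,w,wx),\qquad w=\tau(1+|x|).$$
All these objects are semialgebraic and can be computed from $M$.

**Lemma 3.1**

(i) *If $M$ accepts, there are an odd integer $T>0$ and points $x(t)\in X$, indexed by $I=\{-T,-T+2,\dots,T\}$, such that $x(T)=s$, $x(-t)=-x(t)$, and $x(t)\sim x(t')$ whenever $|t-t'|\le2$.*

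(ii) *If $M$ does not accept, there is a function $c:\Omega\to[-1,1]$, 3-Lipschitz for $\delta$, such that $c(\bar\omega)=-c(\omega)$, $c(s,\tau)=1$ for all $\tau$, and*
$$\omega\prec\omega'\quad\Longrightarrow\quad c(\omega)\le k\le c(\omega')\text{ for some integer }k.\tag{4}$$
*If $M$ rejects, then $c$ is semialgebraic.*

*Proof* (i) List $s$, then the accepting run, then the opposites of all these points in reverse order.

(ii) Let $R$ consist of $s$ and the integer points $x\in X_+$ such that $F^i(x)=F^j(x_0)$ for some $i,j\ge0$. No point of $R$ has the accepting state, since such a point would lie on the run of $M$. Consequently, $R$ is closed under $\sim$. If $M$ rejects after $L$ steps, the time coordinate shows that every point of $R\setminus\{s\}$ reaches the last configuration in at most $L$ steps. Since $F$ is finite-to-one, $R$ is then finite.

We claim that

$$x\sim x',\quad \operatorname{dist}(x,R)<1/4\quad\Longrightarrow\quad \operatorname{dist}(x',R)\le\operatorname{dist}(x,R).\tag{5}$$

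This is clear if $x\in R$ or $x'=x$. Otherwise, $x$ is a noninteger point of $X_+$ whose state is not accepting, so $x'=F(x)$ or $x=F(x')$. Let $y\in R$ be nearest to $x$, and consider the integer point $y'=y+x'-x$. The states and the outcomes of all tests agree at $x$ and $y$, and also at $x'$ and $y'$. Hence $y\sim y'$ and $y'\in R$, which proves (5).

Define
$$D(x,\tau)=\tau\max\{0,\tfrac14-\operatorname{dist}(x,R)\},\qquad c_0=\min\{1,\max\{0,D-1\}\},$$
and put $c(\omega)=c_0(\omega)-c_0(\bar\omega)$. Then $c$ is odd, $c=c_0$ on $X_+\times[8,\infty)$, and $c(s,\tau)=1$. If $R$ is finite, then $c$ is semialgebraic.

For the Lipschitz bound, take $\omega=(x,\tau)$ and $\omega'=(x',\tau')$ with $|x'|\le|x|$. The identity $w(x-x')=(wx-w'x')+(w'-w)x'$ gives $\tau|x-x'|\le\delta(\omega,\omega')$. Hence
$$|D(\omega)-D(\omega')|\le\tau|x-x'|+\tfrac14|\tau-\tau'|\le\tfrac54\delta(\omega,\omega'),$$
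and $c$ is 3-Lipschitz.

It remains to prove (4). Let $\omega\prec\omega'$, and suppose first that $x,x'\in X_+$. If $c(\omega)=0$, take $k=0$. Otherwise $D(\omega)>1$, and (5) gives $D(\omega')\ge2D(\omega)>2$. Thus $c(\omega')=1$, and we take $k=1$. If $x,x'\in-X_+$, apply the first case to $\bar\omega'\prec\bar\omega$. If $x$ and $x'$ lie in different halves of $X$, then $x'=-x$ and one of them has the accepting state, so $c(\omega)=c(\omega')=0$. □

*Proof of Theorem 3.1* Put $m=N-1$ and $\Lambda=30\cdot2^m$. Let $V=\Omega^m\times\mathbb R^3\subseteq\mathbb R^{5N-2}$. Write its points as $v=(\omega_1,\dots,\omega_m,z)$, with $\omega_i=(x_i,\tau_i)$, and set
$$\rho(v,v')=\Lambda\max\{\delta(\omega_1,\omega'_1),\dots,\delta(\omega_m,\omega'_m),|z-z'|\}.$$
A triple of points $e_j=(\omega^j_1,\dots,\omega^j_m,z^j)$, $j=1,2,3$, is an edge if the following conditions hold:

- **(E1)** for every $i$, we have $\bar\omega^1_i\prec\omega^2_i\prec\bar\omega^3_i$ and $x^1_i=x^3_i$;
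- **(E2)** for some $i$, we have $x^2_i=-x^1_i\in\{s,-s\}$;
- **(E3)** $z^j=z+\lambda_ju_j$ for some $z\in\mathbb R^3$ and $\lambda_1,\lambda_2,\lambda_3\ge1$, where $u_1,u_2,u_3$ is the standard basis.

For $a\ne b$, condition (E3) shows that $z^a-z^b$ has $a$th coordinate at least 1, $b$th coordinate at most $-1$, and remaining coordinate zero. Thus we have a 3-system. In the situation of (P), the vectors $z^a-z^b$ and $z'^{\,a'}-z'^{\,b'}$ differ by less than $4/\Lambda<1$. The second vector therefore has positive $a$th coordinate and negative $b$th coordinate, which forces $a'=a$ and $b'=b$. So (P) holds. Let $C\subseteq[-1,1]^n$ be the associated set.

*Step 1: The $N$ given pieces.* Let $\kappa(v)$ be the least $i$ with $x_i=s$, and let $\kappa(v)=N$ if there is none. Then $\kappa$ is onto, and $\kappa(u)=\kappa(v)$ whenever $\rho(u,v)<2$. On an edge, $\kappa(e_1)=\kappa(e_3)$. The equality $\kappa(e_1)=\kappa(e_2)\le m$ would give $-s\sim s$ by (E1), and $\kappa(e_1)=\kappa(e_2)=N$ is excluded by (E2). Proposition 3.2(i) now computes $C_1,\dots,C_N$.

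*Step 2: Four pieces if $M$ does not accept.* With $c$ as in Lemma 3.1, put
$$\psi(v)=5\sum_{i=1}^m2^ic(\omega_i).$$
By the choice of $\Lambda$, this function is 1-Lipschitz. Let $e$ be an edge. By (E1) and (4), there are $k_i,k'_i\in\{-1,0,1\}$ with
$$-c(\omega^1_i)\le k_i\le c(\omega^2_i)\le k'_i\le-c(\omega^3_i).$$
At the index given by (E2), both $k_i$ and $k'_i$ are nonzero. The numbers $\theta=5\sum_i2^ik_i$ and $\theta'=5\sum_i2^ik'_i$ therefore have absolute value at least 10, and
$$-\psi(e_1)\le\theta\le\psi(e_2)\le\theta'\le-\psi(e_3).$$
According to the sign of $\theta$, either $\psi(e_2)\ge10$ or $\psi(e_1)\ge10$. According to the sign of $\theta'$, either $\psi(e_3)\le-10$ or $\psi(e_2)\le-10$. Proposition 3.2(ii) gives assertions (ii) and (iii).

*Step 3: $N$ pieces are needed if $M$ accepts.* Color $C$ with $m$ colors, and give each $v\in V$ the color of $\varphi(v)$. We find a monochromatic edge. Take $I$ and $x(t)$ from Lemma 3.1. For $t\in I^m$ and $k\in\mathbb N^{m+3}$, let $v(t,k)\in V$ have the components
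$$\omega_i=(x(t_i),\,8\cdot2^{k_i}),\qquad z=(k_{m+1},k_{m+2},k_{m+3}).$$
Color $k$ by the list of the colors of $v(t,k)$, $t\in I^m$. By (F2), there are three-element sets $Z_1,\dots,Z_{m+3}$ such that, for $k\in\prod_iZ_i$, the color of $v(t,k)$ depends only on $t$. Call it $\chi(t)$.

The cubes $t+[-1,1]^m$, $t\in I^m$, cover $[-T-1,T+1]^m$. Group them according to $\chi$ and apply (F3). We obtain $\zeta$ with $|\zeta|=T+1$, and $t,t'\in I^m$, such that
$$\chi(t)=\chi(t'),\qquad|\zeta-t|\le1,\qquad|\zeta+t'|\le1.$$
Thus $|t_i+t'_i|\le2$, and hence $-x(t'_i)\sim x(t_i)$, for every $i$. At an index with $|\zeta_i|=T+1$, we have $t_i=-t'_i=\pm T$.

Set
$$e_1=v(t',k^1),\qquad e_2=v(t,k^2),\qquad e_3=v(t',k^3),$$
with $k^1,k^2,k^3\in\prod_iZ_i$ chosen as follows. For $i\le m$, let $k^2_i$ be the middle element of $Z_i$. Choose each of $k^1_i$ and $k^3_i$ to be the least or the greatest element, as the definition of $\prec$ requires for (E1). For $a=1,2,3$, let $k^j_{m+a}$ be the greatest element of $Z_{m+a}$ if $j=a$, and the least one otherwise.

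Conditions (E1)–(E3) hold, and the three vertices have the same color. By Proposition 2.2, the barycenter of their images is not in $C$. In particular, $C$ is not a union of $N-1$ convex sets, and (i) is proved. The last assertion of the theorem follows from (F1). □

*Proof of Theorem 3.2* Let $V\subseteq\mathbb R^6$ consist of $\Omega\times\{0,1,2\}$ and the three points $o_j=((s,8),j+3)$, $j=0,1,2$. Use the metric
$$\rho((\omega,j),(\omega',j'))=20\max\{\delta(\omega,\omega'),|j-j'|\}.$$
With the indices $j\in\{0,1,2\}$ read modulo 3, take the following edges:

- $(o_j,o_{j+1})$, and $((\omega,j),o_{j+2})$ for all $\omega$;
- $((\omega,j),(\omega',j+1))$ for $\omega\prec\omega'$;
- $(((s,\tau),0),o_0)$ and $(((-s,\tau),j),o_{j+1})$ for all $\tau$.

This is a 2-system. Let $C\subset\mathbb R^{209}$ be the associated set.

Put $W_3=\{((s,\tau),0):\tau\ge8\}$ and $W_j=(\{o_j\}\cup(\Omega\times\{j\}))\setminus W_3$ for $j=0,1,2$. These four sets cover $V$, are at mutual distance at least 20, and contain no edge. Proposition 3.1 computes the four given pieces.

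Suppose that $M$ does not accept. Cover $V$ by the three sets
$$W'_j=\{o_j\}\cup\{(\omega,j):c(\omega)\le\tfrac12\}\cup\{(\omega,j-1):c(\omega)\ge\tfrac12\}.$$
Since $c$ is 3-Lipschitz, every point at distance less than 3 from $W'_j$ lies in
$$\{o_j\}\cup\{(\omega,j):c(\omega)<1\}\cup\{(\omega,j-1):c(\omega)>0\}.$$
This set contains no edge, by (4) and because $c(\pm s,\tau)=\pm1$. Hence $\gamma(C)\le3$, by Proposition 3.1.

Suppose that $M$ accepts and that $\gamma(C)\le3$. By Proposition 2.2, $V$ has a coloring with three colors and no monochromatic edge. Name the colors so that $o_j$ has color $j$. Then $(\omega,j)$ has color $j$ or $j+1$.

Follow the path of Lemma 3.1(i) from $s$ to $-s$, starting with the clock $8\cdot2^T$ and doubling or halving it as required. This gives a chain $\omega_0\prec\omega_1\prec\dots\prec\omega_T$. The vertex $(\omega_0,0)$ is adjacent to $o_0$, so it has color 1. By induction, $(\omega_i,i)$ has color $i+1$ modulo 3. This is impossible for $i=T$, since $(\omega_T,T)$ is adjacent to $o_{T+1}$. □

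## 4 Applications

### 4.1 Disjunctive Programming

We return to the constraint $\min_jg_j(x)\le0$. A *simplification procedure* is an algorithm that terminates on every list $g_1,\dots,g_N$ of convex semialgebraic functions on $\mathbb R^n$. It returns an integer $k$ for which some constraint of the same form, with $k$ quasiconvex functions, has the same feasible set. It need not produce these functions.

**Corollary 4.1** *Let $N$ and $n$ be as in Theorem 3.1. Every simplification procedure returns $k\ge N$ on some input for which $\min_{j\le N}g_j$ is the minimum of four convex semialgebraic functions.*

*Proof* Given a machine, take $g_j=\operatorname{dist}(\cdot,C_j)$, so that $\min_jg_j=\operatorname{dist}(\cdot,C)$. If the machine accepts, the procedure must return $k\ge N$, because quasiconvex functions have convex sublevel sets. If the machine rejects, $\min_jg_j$ is the minimum of the distances to at most four convex semialgebraic sets. Returning $k<N$ for all rejecting machines would contradict (F1). □

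**Remark 4.1** The gap also occurs at a single point. Let $\hat C=\{(\lambda p,\lambda):p\in C,\ 0\le\lambda\le1\}$. Then $\gamma(\hat C)\le\gamma(C)$. Conversely, if $\hat C$ coincides near the origin with a union of $k$ convex sets, a section at small height shows that $\gamma(C)\le k$. In the language of [2], the least value of $\operatorname{card}(A_0)$ over all representations and local mappings of $\hat C$ is therefore $\gamma(C)$. It is undecidable whether this value is $N$ or at most four.

### 4.2 Mixed-Integer Convex Programming

Following [10], a *formulation of $C\subseteq\mathbb R^n$ with $d$ integer variables* is a closed convex set $Y\subseteq\mathbb R^{n+l+d}$, with $l$ arbitrary, such that $Y\cap(\mathbb R^{n+l}\times\mathbb Z^d)$ projects onto $C$. The integer variables are *binary* if the last $d$ coordinates lie in $[0,1]$ on $Y$. Let $\iota(C)$ be the least number of integer variables in a formulation of $C$.

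**Corollary 4.2** *Let $d\ge2$, $N=3^d+1$ and $n=\binom{5N+4}{6}-1$. No algorithm distinguishes the compact semialgebraic subsets of $\mathbb R^n$ that have a formulation with two binary variables from those that have no formulation with $d$ integer variables.*

*Proof* Take $C$ from Theorem 3.1. If the machine does not accept, write $C$ as a union of compact convex sets $A_z$, $z\in\{0,1\}^2$. The convex hull of the sets $A_z\times\{z\}$ is a formulation with two binary variables.

If the machine accepts, we use the argument of the midpoint lemma of [10] with three points. Suppose that $Y$ is a formulation with $d$ integer variables. Choose a mixed-integer point of $Y$ above each $p\in C$, and color $p$ by the residue modulo 3 of the integer part. This uses at most $N-1$ colors. For three points of the same color, the barycenter of the chosen points is again a mixed-integer point of $Y$. This contradicts Theorem 3.1(i). □

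The number two is optimal. A compact set has a formulation with one binary variable exactly when $\gamma\le2$, and this is decidable for semialgebraic sets by Proposition 2.1.

**Corollary 4.3** *Let $\Theta:\mathbb N\to\mathbb N$ be any function. No algorithm, given finitely many compact convex semialgebraic sets in arbitrary dimension with union $C$, returns an integer between $\gamma(C)$ and $\Theta(\gamma(C))$. The same holds with $\iota$ in place of $\gamma$.*

*Proof* For $\gamma$, apply Theorem 3.1 with $N>\max\{4,\Theta(1),\dots,\Theta(4)\}$. For $\iota$, use the sets in the proof of Corollary 4.2 with $d\ge\max\{2,\Theta(0),\Theta(1),\Theta(2)\}$. □

### 4.3 Bilevel Programming

The existence theorem [2, Theorem 4.2] starts from a decomposition of the graph of the lower level solution map into closed convex sets. The gap persists for such graphs, even when the follower solves a linear program in one variable. For a continuous semialgebraic function $g$ and $x\in[-2,2]^n$, let $S(x)$ be the solution set of

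$$\begin{aligned}\min_y\quad & g(x)\,y,\\ \text{s.t.}\quad & 0\le y\le1.\end{aligned}$$

**Corollary 4.4** *Let $N$ and $n$ be as in Theorem 3.1. No algorithm, given $g$, distinguishes $\gamma(\operatorname{Gr}(S))\le5$ from $\gamma(\operatorname{Gr}(S))=N+1$.*

*Proof* Take $C$ from Theorem 3.1 and put $g=\operatorname{dist}(\cdot,C)$. Then
$$\operatorname{Gr}(S)=([-2,2]^n\times\{0\})\cup(C\times[0,1]),$$
so $\gamma(\operatorname{Gr}(S))\le\gamma(C)+1$. Since $C$ is closed, a convex subset of the graph that contains a point with $y>0$ projects into $C$. At least $\gamma(C)$ such subsets are needed to cover $C\times\{1\}$. One more is needed for the points $(x,0)$ with $x\notin C$. Thus $\gamma(\operatorname{Gr}(S))=\gamma(C)+1$, and Theorem 3.1 applies. □
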